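\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dN}{\mathbb{N}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\dF}{\mathbb{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dks}{d_{\mathrm{KS}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Undecidable thresholds: Weak recovery in labelled regular hypergraphs\\ and the Kesten--Stigum bound on ordered hypertrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kesten--Stigum bound gives the threshold for community detection in some sparse models and not in others. We prove that in two classes of hypergraph models with rational parameters, no effective criterion can replace it. First, fix $q\ge2$ and consider a union of random $q$-uniform perfect matchings whose hyperedges carry labels drawn from symmetric probability tensors. It is undecidable whether a prescribed bipartition of the vertex types can be weakly recovered, even under the promise that either a polynomial-time algorithm does so or no estimator does. Second, consider broadcasting on a Galton--Watson hypertree with ordered children and at most one child hyperedge per vertex, the hyperedge size being part of the input. It is undecidable whether the reconstruction threshold equals the Kesten--Stigum threshold. Both proofs encode Hilbert's tenth problem in the $\chi^2$-capacity of a hidden Markov channel. The results concern the exact position of thresholds, not their approximation, and they do not cover the block model with independent hyperedges.
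\end{abstract}

\section{Introduction}

The theory of sparse community detection is organized around one eigenvalue condition, the Kesten--Stigum bound \cite{KS66,DKMZ}. For two symmetric communities in a graph, it decides whether weak recovery is possible \cite{Mas14,MNS15,MNS18,BLM}. It also decides whether the root of the limiting tree can be reconstructed from distant vertices \cite{EKPS}.

In the $q$-uniform hypergraph stochastic block model (HSBM), the bound reads $(q-1)\mu_2^2>d$, where $d$ is the mean degree and $\mu_2$ is the second eigenvalue of a matrix of pairwise marginals. Stephan and Zhu \cite{SZ} proved, for an arbitrary symmetric probability tensor with constant degrees, that the non-backtracking operator has informative eigenvectors under this condition, as predicted in \cite{ACKZ}. Related results cover factor models \cite{LMR} and non-uniform hypergraphs \cite{FSZ}. The condition ignores most of the tensor, and \cite{SZ} asks what methods that use the whole tensor can achieve when it fails.

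So far, such questions have been answered one family at a time. Reconstruction below the bound was discovered in \cite{Mos01,MP03}. It occurs in the Potts model with five or more states \cite{Sly}, whereas the three-state and ferromagnetic four-state models were recently shown to be tight at all degrees \cite{OA3,OA4}. For two symmetric types on hypertrees, the answer depends on $q$ and on the interaction \cite{GPol,GPan,Gu26}. These results lead one to look for a general criterion, which would read the parameters of a model and say whether recovery is possible, or at least whether the Kesten--Stigum bound is tight.

In this paper we show that, in the two classes of models defined below, no such criterion can be effective. From an integer polynomial $F$ we construct a labelled regular HSBM in which a given bipartition can be weakly recovered if and only if $F$ has a zero in the natural numbers. We also construct a broadcast process on an ordered hypertree that beats the Kesten--Stigum bound if and only if $F$ has such a zero. By Matiyasevich's theorem \cite{Mat}, both questions are undecidable.

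Undecidability is known for spectral gaps of quantum lattice systems \cite{CPW} and for inequalities between subgraph densities \cite{HN}. We know of no earlier result of this kind for community detection or reconstruction. The closest work is Kiefer's theorem \cite{Kie} that one cannot decide whether the total variation distance between two hidden Markov models exceeds a given number. That distance contains an absolute value, which tests a sign directly. Our thresholds depend instead on a $\chi^2$-capacity, a sum of rational functions with positive denominators. The main difficulty is to make such a sum perform an exact test.

\subsection{The labelled regular hypergraph block model}

The first model is a regular version of the labelled block model \cite{HLM} and of the graphical channels of \cite{AM}.

\begin{definition}[Labelled regular HSBM]\label{def:hsbm}
The parameters are integers $q,d,r$ and, for each $j\in[d]$, a finite family of nonnegative symmetric tensors $\mathbf P^{j,y}\in\mathbb Q^{r^q}$, indexed by labels $y$, whose sum over $y$ has all entries equal to $1$. Let $q$ divide $n$. Draw $d$ independent uniform partitions of $[n]$ into hyperedges of size $q$, called \emph{layers}, and independent uniform types $\sigma(x)\in[r]$. Independently, each hyperedge $\{x_1,\dots,x_q\}$ of layer $j$ receives the label $y$ with probability $\mathbf P^{j,y}_{\sigma(x_1),\dots,\sigma(x_q)}$. The layers and the labels are observed.
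\end{definition}

A \emph{bipartition} is a map $s:[r]\to\{\pm1\}$ with sum zero. We write $s_x=s(\sigma(x))$. An estimator $\hat s\in\{\pm1\}^n$ \emph{weakly recovers} $s$ if
\[
\liminf_{n\to\infty}\dE|\mathrm{ov}(\hat s,s)|>0,\qquad \mathrm{ov}(\hat s,s)=\frac1n\sum_{x\in[n]}\hat s_xs_x .
\]
Our instances have the following property.

\begin{assumption}[Uninformative marginals]\label{ass}
The label of a hyperedge is independent of the types of any $q-1$ of its vertices.
\end{assumption}

This implies the analogue of the constant-degree assumption of \cite{SZ}. When $q\ge3$, it also makes all pairwise marginals constant, so the model is below the Kesten--Stigum bound.

\subsection{Broadcasting on ordered hypertrees}

The second model is a case of broadcasting on hypertrees with a general kernel \cite{MM,GPol}.

\begin{definition}[Broadcast hypertree]\label{def:tree}
Let $B$ be a rational probability kernel from $[r]$ to $[r]^{q-1}$, all of whose $q-1$ marginals equal the same symmetric stochastic matrix $K$. Let $d\in[0,1]$. The root has a uniform type. Independently, each vertex has one child hyperedge with probability $d$, and none otherwise. This hyperedge contains $q-1$ ordered children, whose types are drawn jointly from $B(\cdot\mid i)$ when the parent has type $i$.
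\end{definition}

The \emph{observation at level $\ell$} consists of the ordered hypertree and all types at depth at least $\ell$. For $\ell\le0$ it includes the type of the root. \emph{Reconstruction} holds if the mutual information between the root type and this observation does not tend to $0$ as $\ell\to\infty$. Pruning the hypertree shows that this property is monotone in $d$, and we let $d_c$ be its threshold. If $\lambda$ is the second largest eigenvalue of $K$ in modulus, then $\mu_2=d\lambda$, and the Kesten--Stigum threshold is
\[
\dks=\frac1{(q-1)\lambda^2}.
\]

\section{Main results}

Throughout, $F\in\dZ[x_1,\dots,x_J]$, and $F$ is called \emph{solvable} if it has a zero in $\dN^J$, where $0\in\dN$. No algorithm decides solvability \cite{Mat}.

\subsection{Weak recovery}

\begin{theorem}[Undecidability of weak recovery]\label{thm:recovery}
Fix $q\ge2$. From $F$ one can compute a labelled regular HSBM satisfying Assumption~\ref{ass}, and a bipartition $s$ of its types, such that:
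\begin{enumerate}
\item if $F$ is solvable, a randomized polynomial-time algorithm weakly recovers $s$;
\item if $F$ is not solvable, $\dE|\mathrm{ov}(\hat s,s)|\to0$ for every estimator $\hat s$.
\end{enumerate}
\end{theorem}

The parameters $d$ and $r$ depend on $F$. The theorem applies at once to the statistical question and to the algorithmic one, and it uses no complexity assumption.

\subsection{Tightness of the Kesten--Stigum bound}

In the second result there are no labels and no prescribed bipartition.

\begin{theorem}[Undecidability of tightness]\label{thm:tight}
From $F$ one can compute $q$, $r$ and a kernel $B$ as in Definition~\ref{def:tree}, with $\dks=27/32$, such that:
\begin{enumerate}
\item if $F$ is solvable, $d_c<\dks$;
\item if $F$ is not solvable, $d_c=\dks$.
\end{enumerate}
\end{theorem}

\subsection{Discussion}

\paragraph{Spectral and algebraic criteria}
Comparing an eigenvalue of a rational matrix with a rational number is decidable. So is every first-order statement about the real field, by Tarski's theorem. Hence no condition of either kind that can be computed from the parameters characterizes weak recovery or tightness in these classes, however large a matrix or tensor it involves.

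\paragraph{Unprovable instances}
Take for $F$ a polynomial whose zeros encode the proofs of a contradiction in ZFC. If ZFC is consistent, Theorem~\ref{thm:tight} and G\"odel's second theorem give an explicit rational kernel for which the Kesten--Stigum bound is tight, but not provably so in ZFC.

\paragraph{What is not covered}
The instances that come from unsolvable polynomials are exactly critical, so we prove nothing about approximating thresholds. The question also remains open for the model of \cite{SZ}, whose hyperedges are independent and unlabelled. There, a vertex has a Poisson number of additional hyperedges, and these destroy the exact identity that we use. Finally, the kernels of Theorem~\ref{thm:tight} are not symmetric in the children, and both constructions have zero entries.

\subsection{Proof overview and technical novelties}

Section~\ref{sec:prelim} recalls standard facts on channels. Section~\ref{sec:automaton} states Proposition~\ref{prop:main}. It provides a hidden Markov channel whose $\chi^2$-capacity equals a known rational number when $F$ is unsolvable, and is larger otherwise.

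In Section~\ref{sec:recovery} we run this channel along paths of the hypergraph. The paths act as noisy links between their endpoints, and we tune their density to be exactly critical when $F$ is unsolvable.

In Section~\ref{sec:tight} there are no labels in which to write the output of the channel. We store it in a recursive secret-sharing scheme, which is exactly at its own threshold. Coding schemes were used to beat the Kesten--Stigum bound in \cite{Mos01,MP03}. The new feature here is a feedback loop: the scheme survives below its threshold precisely when the channel is supercritical.

Section~\ref{sec:proof} proves Proposition~\ref{prop:main}. Its main ingredient is Lemma~\ref{lem:delta}, a series of rational functions that tests the equality of two integers, although its denominators have only positive coefficients.

\section{Preliminaries}\label{sec:prelim}

For a channel $W$ with finite input alphabet, let $\eta(W)$ be the least $\eta$ such that $I(U;Y)\le\eta I(U;X)$ for all Markov chains $U\to X\to Y$ whose second step is $W$. The channel that multiplies a sign by an independent sign of mean $\theta$ has $\eta=\theta^2$ \cite{AG}. If $\theta$ is random, independent of the input and observed, it follows that $\eta\le\dE\theta^2$. The next comparison underlies information percolation \cite{PW,AB}.

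\begin{lemma}\label{lem:erasure}
Let $Y_1,\dots,Y_k$ be obtained from $X_1,\dots,X_k$ through independent channels with $\eta(W_i)\le\eta_i$. Let $Y_i'$ equal $X_i$ with probability $\eta_i$ and be erased otherwise, independently. For any $U$ independent of the channel noise, $I(U;Y_1,\dots,Y_k)\le I(U;Y'_1,\dots,Y'_k)$.
\end{lemma}
\begin{proof}
Replace one output at a time. If $Z$ denotes the other outputs, then $I(U;Y_i\mid Z)\le\eta_iI(U;X_i\mid Z)=I(U;Y_i'\mid Z)$.
\end{proof}

For a channel with a uniform input $s\in\{\pm1\}$ and output $Y$, put
\[
\vartheta=\dE[s\mid Y],\qquad C=\dE\vartheta^2,\qquad D=1-\dE\sqrt{1-\vartheta^2}.
\]
Thus $C$ is the $\chi^2$-capacity and $1-D$ is the Bhattacharyya coefficient. Processing the output cannot increase $C$ or $D$. We have $D\ge C/2$ and $\dE[\vartheta\mid s]=Cs$. Every statistic $T$ satisfies $C\ge(\dE\, sT)^2/\dE T^2$. The following rules are classical in coding theory \cite{RU}.

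\begin{lemma}\label{lem:combine}
\begin{enumerate}
\item For two conditionally independent outputs of one input, $1-D=(1-D_1)(1-D_2)$.
\item For the product of two independent inputs, each seen through its own channel, $C=C_1C_2$ and $D\ge D_1D_2$.
\item For $k$ conditionally independent uses of a channel of capacity $C_1$, we have $C\ge kC_1/(1+kC_1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from $1-D=\sum_y\sqrt{W(y\mid+)W(y\mid-)}$. In the second, $\vartheta=\vartheta_1\vartheta_2$, and we use $\sqrt{a^2+b^2-a^2b^2}\le a+b-ab$ for $a,b\in[0,1]$. For the third, $T=\sum_i\vartheta_i$ has $\dE\,sT=kC_1$ and $\dE T^2\le kC_1+k^2C_1^2$.
\end{proof}

\section{An automaton with undecidable capacity}\label{sec:automaton}

An \emph{automaton} of dimension $N$ consists of disjoint finite alphabets $\Sigma,\Sigma'$ and the following nonnegative rational data: a vector $\alpha$, matrices $M_a$ for $a\in\Sigma$, and vectors $\beta_\tau^+,\beta_\tau^-$ for $\tau\in\Sigma'$. A \emph{word} is a sequence $\omega=a_1\cdots a_\ell\tau$ with $\ell\ge0$, $a_i\in\Sigma$ and $\tau\in\Sigma'$. We write $|\omega|=\ell$ and
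\[
p_\pm(\omega)=\alpha^{\top}M_{a_1}\cdots M_{a_\ell}\beta_\tau^\pm,\qquad p=p_++p_-,\qquad \theta=\frac{p_+-p_-}{p},
\]
with $\theta=0$ when $p=0$. The \emph{capacity} of the automaton is
\[
\Theta=\sum_\omega p(\omega)\theta(\omega)^2 .
\]
The automaton is \emph{$\eps$-small} if all entries of $\alpha$, $\sum_aM_a$ and $\sum_\tau(\beta_\tau^++\beta_\tau^-)$ are at most $\eps$.

\begin{proposition}\label{prop:main}
From $F$ one can compute an integer $N$ with the following property. For every rational $\eps>0$, one can compute an $\eps$-small automaton of dimension $N$ and a rational $\Theta_0>0$ such that
\[
\Theta_0<\Theta<\infty\ \text{ if $F$ is solvable},\qquad \Theta=\Theta_0\ \text{ otherwise}.
\]
\end{proposition}

It matters that $N$ does not depend on $\eps$. Multiplying $\alpha$ and $\Theta_0$ by the same rational number in $(0,1]$ preserves the conclusion, so we may decrease $\Theta_0$ as we wish. The next two sections derive the theorems from this proposition.

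\section{Proof of Theorem \ref{thm:recovery}}\label{sec:recovery}

We first prove the theorem without Assumption~\ref{ass}, which is added in Section~\ref{sec:pad}.

\subsection{Construction}

Let $N$ be given by Proposition~\ref{prop:main}, and set
\[
R=2N+2,\qquad u=(q-1)^2R^{2-2q}\le1,\qquad \kappa=(q-1)R^{2-3q}.
\]
Take a $u$-small automaton. Choose $L\ge3$ large and decrease $\Theta_0$ so that
\begin{equation}\label{eq:tune}
2\kappa(L-1)\Theta_0=1 .
\end{equation}
The model has $2L$ layers, grouped into $L$ \emph{units} of two layers each. A type consists of a sign $s$, which defines the bipartition, and, for each unit, an auxiliary sign $g$ and a \emph{state} in the $R$-element set
\[
([N]\times\{\mathrm{in},\mathrm{out}\})\cup\{\circ_1,\circ_2\}.
\]
Labels in a unit depend only on $s$ and on the coordinates of that unit.

A hyperedge in layer $i\in\{1,2\}$ of a unit can have a non-blank label only if it contains one or two \emph{active} vertices as in the following table, while all its other vertices are in the \emph{idle} state $\circ_i$.
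\begin{center}
\begin{tabular}{c|l|l|l}
layer & states of the active vertices & label & probability\\ \hline
1 & $x:(h,\mathrm{out})$ & $(\mathrm{start},\,s_xg_x)$ & $\alpha(h)$\\
1 & $x:(h,\mathrm{in})$, \ $x':(h',\mathrm{out})$ & $(a,\,g_xg_{x'})$, \ $a\in\Sigma$ & $M_a(h,h')/u$\\
1 & $x:(h,\mathrm{in})$ & $(\tau,\,s_xg_x\zeta)$, \ $\tau\in\Sigma'$, $\zeta=\pm1$ & $\beta_\tau^\zeta(h)$\\
2 & $x:(h,\mathrm{out})$, \ $x':(h,\mathrm{in})$ & $(\mathrm{copy},\,g_xg_{x'})$ & $1$
\end{tabular}
\end{center}
With the remaining probability the label is blank. These rules depend only on the multiset of types, so they define symmetric rational tensors.

\subsection{Reduction to noisy links}

Let $\cU$ consist of the layers and the labels with their signs removed. It is independent of all the signs $s_x$ and $g_x$.

Fix a unit. A vertex that lies in two non-blank hyperedges is active in both, because the idle states of the two layers differ. So the non-blank hyperedges form paths and cycles. A \emph{chain} is such a path whose labels read
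\[
\mathrm{start},\ \mathrm{copy},\ a_1,\ \mathrm{copy},\ \dots,\ a_\ell,\ \mathrm{copy},\ \tau .
\]
Its word is $\omega=a_1\cdots a_\ell\tau$. Its \emph{link} is the pair $\{x,x'\}$ formed by the active vertices of its first and last hyperedges. Chains and links are determined by $\cU$. Every auxiliary sign in a chain appears twice, so the product of the observed signs along the chain is
\[
y_{xx'}=s_xs_{x'}\zeta ,
\]
where $\zeta$ is the variable drawn at its last hyperedge.

\begin{lemma}\label{lem:links}
\begin{enumerate}
\item Given $\cU$ and $s$, the variables $\zeta$ of the chains are independent, with means $\theta(\omega)$. The data $\cU$ and $(y_{xx'})$ are a sufficient statistic for $(s_x)_{x\in[n]}$.
\item The links of a unit form a matching, independently for different units. Given the number of links with each word, this marked matching is uniform. The number of links with word $\omega$ is $(\kappa p(\omega)+o(1))n$ in probability.
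\end{enumerate}
\end{lemma}
\begin{proof}
(1) Given $\cU$, the law of the states and of the variables $\zeta$ is proportional to a product of hyperedge factors. The active vertices of a chain lie in no other hyperedge of the unit, and its remaining vertices have known idle states. The law therefore factorizes over chains. Summing over the states in a chain gives the weight $u^{-|\omega|}p_\zeta(\omega)$ to the value $\zeta$, which proves the first statement.

Now condition on $s$, the states and all the $\zeta$, and average over the auxiliary signs. The observed signs on different components are independent. On a chain they are uniform subject to the value of their product. On a cycle they are uniform subject to having product $1$. Any other path has an active vertex that lies in only one non-blank hyperedge. Indeed, active vertices alternate between out and in along a path, so two ends with one active vertex each must be a start and a letter of $\Sigma'$. The signs on such a path are therefore uniform. This proves sufficiency.

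(2) A vertex has only one hyperedge in layer~1 of the unit, so the links are disjoint. Different units depend on independent data, and each has a law invariant under permutations of the vertices.

With probability $1-o(1)$, a bounded neighbourhood of a given vertex is a hypertree. There are then $(q-1)^{2\ell+1}$ candidate chains with $|\omega|=\ell$ starting at this vertex. Each involves $1+(2\ell+3)(q-1)$ vertices. The probability that a chain with word $\omega$ starts there thus tends to
\[
(q-1)^{2\ell+1}R^{-1-(2\ell+3)(q-1)}u^{-\ell}p(\omega)=\kappa p(\omega).
\]
The same computation at two vertices shows that the variance of the count is $o(n^2)$.
\end{proof}

\subsection{Impossibility when $F$ is unsolvable}

Retain each link independently with probability $\theta(\omega)^2$. We apply Lemma~\ref{lem:erasure} conditionally on $\cU$, with inputs $s_xs_{x'}$ indexed by the links. After the replacement by erasures, $s_1s_2$ is independent of the data unless retained links connect vertices $1$ and $2$. Hence
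\begin{equation}\label{eq:perc}
I(s_1s_2;\text{observations})\le\dP(1\leftrightarrow2)\log2 .
\end{equation}

The chains of a unit are vertex-disjoint, so at most $n/\ell$ of them have $|\omega|>\ell$. By Lemma~\ref{lem:links}, the retained links of each unit therefore form a uniform matching covering a fraction $2\kappa\Theta+o(1)$ of the vertices. The component of vertex $1$ converges locally to a Galton--Watson tree whose offspring law, away from the root, is $\mathrm{Bin}(L-1,2\kappa\Theta)$.

Since $\Theta=\Theta_0$, this law has mean $1$ by \eqref{eq:tune}. It is not deterministic because $L\ge3$, so the tree is almost surely finite. By exchangeability, $\dP(1\leftrightarrow2)\to0$. Then \eqref{eq:perc} and Pinsker's inequality give, for every estimator,
\[
\dE\,\mathrm{ov}(\hat s,s)^2\le\frac1n+\dE\big|\dE[s_1s_2\mid\text{observations}]\big|\longrightarrow0 .
\]

\subsection{Recovery when $F$ is solvable}

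We count self-avoiding paths, following \cite{Mas14,MNS18,HS}. Since $\Theta>\Theta_0$, there are finitely many words and rationals $0<\rho_\omega<2\kappa p(\omega)$ such that
\[
\rho:=\sum_\omega\rho_\omega\theta(\omega)^2\qquad\text{satisfies}\qquad\Lambda:=(L-1)\rho>1 .
\]
In each unit, keep $\lfloor\rho_\omega n/2\rfloor$ uniformly chosen links with word $\omega$. This is possible on a permutation-invariant, $\cU$-measurable event of probability $1-o(1)$, on which we condition.

An \emph{edge} $f$ is a pair of vertices together with a unit. Put $W_f=\theta(\omega)y_f$ if $f$ is a kept link with word $\omega$, and $W_f=0$ otherwise. For any set $S$ of $O(\log n)$ edges, Lemma~\ref{lem:links} gives
\begin{equation}\label{eq:moments}
\dE\prod_{f\in S}W_f^2\le(1+o(1))(\rho/n)^{|S|},
\end{equation}
with equality when the edges of $S$ in each unit are disjoint.

Let $\ell=\lceil\log n/\log\Lambda\rceil$ and $\mu=\Lambda^\ell/n\ge1$. For $x\ne1$, define
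\[
\Phi_x=\sum_\gamma W^\gamma,\qquad W^\gamma=\prod_{f\in\gamma}W_f .
\]
The sum is over self-avoiding paths of length $\ell$ from $1$ to $x$ whose consecutive edges belong to different units. There are $(1+o(1))L(L-1)^{\ell-1}n^{\ell-1}$ such paths. Given $\cU$ and the kept links, the variables $W_fs_xs_{x'}$, for $f$ joining $x$ and $x'$, are independent with mean and square both equal to $W_f^2$. Therefore, for large $n$,
\begin{equation}\label{eq:first}
\mu\le\dE[\Phi_xs_1s_x]\le2\mu,\qquad\dE[W^\gamma W^{\gamma'}]=\dE\prod_{f\in\gamma\cup\gamma'}W_f^2 .
\end{equation}

Fix $\gamma$, and let $\gamma'\ne\gamma$. The edges of $\gamma'$ that belong to $\gamma$ form an initial run of length $a\ge0$, a final run of length $b\ge0$, and $m\ge0$ interior runs. Each interior run is specified by its length, its positions in the two paths and its direction, in at most $2\ell^3$ ways. The other $t\le\ell-a-b$ edges form $m+1$ runs. Their inner vertices can be chosen in at most $n^{t-m-1}$ ways, and their units in at most $2^{m+1}(L-1)^t$ ways. Consequently
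\[
\sum_{\gamma'}(\rho/n)^{|\gamma'\setminus\gamma|}\le1+\sum_{a,b,m\ge0}(2\ell^3)^m(2/n)^{m+1}\Lambda^{\ell-a-b}=O(\mu).
\]
With \eqref{eq:moments} and \eqref{eq:first}, this gives $\dE\Phi_x^2=O(\mu^2)$.

To obtain polynomial time, we use colour coding \cite{AYZ}. Colour the vertices uniformly with $\ell+1$ colours. A given path has distinct colours with probability $\xi\ge e^{-\ell-1}$. The sum over such paths is computed by dynamic programming over sets of colours in time $2^\ell n^{O(1)}$. Average this sum over $\lceil1/\xi\rceil$ independent colourings and divide by $\xi$, to get $\tilde\Phi_x$.

Each path now has a random weight of mean $1$, and the product of two weights has mean at most $2$. All the moments in \eqref{eq:first} are nonnegative. So $\dE[\tilde\Phi_xs_1s_x]\ge\mu$ and $\dE\tilde\Phi_x^2\le A\mu^2$ for some constant $A$.

Finally, let $\hat s_x$ be a random sign with mean $\tilde\Phi_x/(2A\mu)$ if $|\tilde\Phi_x|\le2A\mu$, and with mean $0$ otherwise. Then
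\[
\dE[\hat s_xs_1s_x]\ge\frac1{2A\mu}\Big(\mu-\frac{A\mu^2}{2A\mu}\Big)=\frac1{4A}.
\]
Averaging over $x$ gives $\dE|\mathrm{ov}(\hat s,s)|\ge1/(4A)-o(1)$.

\subsection{Enforcing Assumption \ref{ass}}\label{sec:pad}

Encode the labels in $\dF_2^b$. Enlarge the type of each vertex $x$ by a key $k(x)=(k_j(x))_{j\le2L}\in(\dF_2^b)^{2L}$. Add $\sum_{x\in e}k_j(x)$ to the label of each hyperedge $e$ in layer $j$. Then append $L'$ layers in which the label of $e$ is $\sum_{x\in e}k(x)$. The tensors remain symmetric. Each label is uniform given the types of any $q-1$ vertices of its hyperedge, so Assumption~\ref{ass} holds.

The new observations can be simulated from the old ones, which preserves impossibility. Conversely, the next lemma shows that Gaussian elimination recovers the old labels with probability $1-o(1)$. The only ambiguity is a common shift of all the keys when $q$ is even, and this does not change their sums over hyperedges. The lemma is a standard property of Gallager's ensemble \cite{Gal}.

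\begin{lemma}
There is $L'=L'(q)$ such that, with probability $1-o(1)$, no set $S$ with $\emptyset\ne S\subsetneq[n]$ meets every hyperedge of $L'$ random layers in an even number of vertices.
\end{lemma}
\begin{proof}
Let $k=\min(|S|,n-|S|)$, and let $P$ be the probability that one layer meets $S$ evenly. We may fix the layer and choose $S$ uniformly. Let $\delta=\delta(q)$ be small.

If $|S|=k\le\delta n$, an even $S$ lies in a union of $\lfloor k/2\rfloor$ hyperedges. So
\[
P\le\binom{n/q}{\lfloor k/2\rfloor}2^{qk/2}\Big/\binom nk\le\Big(\frac k{en}\Big)^{k/4}.
\]
If $n-|S|=k\le\delta n$, the same bound holds for even $q$ by complementation, and $P=0$ for odd $q$. If $k>\delta n$, the expected number of hyperedges that meet $S$ oddly is linear in $n$. Azuma's inequality then gives $P\le e^{-cn}$ with $c=c(q)>0$.

For $L'\ge\max(8,1/c)$, the union bound is at most $2\sum_{1\le k\le\delta n}(k/en)^k+2^ne^{-n}=o(1)$.
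\end{proof}

This completes the proof of Theorem~\ref{thm:recovery}. \qed

\section{Proof of Theorem \ref{thm:tight}}\label{sec:tight}

We use the polynomial $f(y)=(2y-y^2)^2$, familiar from amplification of Boolean formulas \cite{Val}, and the constants
\[
d_*=\frac{27}{32},\qquad y_*=\frac23,\qquad u=d_*y_*^2=\frac38 .
\]
The curve $d_*f$ touches the diagonal at $y_*$:
\begin{equation}\label{eq:tangent}
y-d_*f(y)=\frac{9}{32}\,y(8-3y)(y-y_*)^2 .
\end{equation}
The right side is nonnegative on $[0,1]$, and it is at least $(y-y_*)^2$ on $[y_*,1]$.

\subsection{Construction}

Take an $\eps$-small automaton from Proposition~\ref{prop:main}, with $\eps=u/(4N)$. Choose $k\ge2$ large and decrease $\Theta_0$ so that $ku^2\Theta_0=N$. Define
\[
\Gamma(v)=\sum_\omega(v/u)^{|\omega|}p(\omega)\theta(\omega)^2,\qquad\varphi(y)=\frac{kd_*^2y^4}{N}\,\Gamma(d_*y^2).
\]
The coefficient of $v^\ell$ in $\Gamma$ is at most $N\eps^2(N\eps/u)^\ell\le4^{-\ell}/2$. Hence
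\begin{equation}\label{eq:phi}
\Gamma(1)\le1,\qquad0\le\varphi'\le4k\ \text{ on }[0,1],\qquad\varphi(y_*)=\Theta/\Theta_0 .
\end{equation}

A \emph{message} is either blank or a pair consisting of an element of $\{\mathrm{start}\}\cup\Sigma\cup\Sigma'$ and a sign. Encode messages in $\dF_2^b$, and choose $m\ge2$ such that
\begin{equation}\label{eq:m}
16\,b\,k^6d_*^{\,m-2}<1 .
\end{equation}

A type consists of four \emph{registers}: a \emph{lock} in $\dF_2^b$, a \emph{spin} in $\{\pm1\}$, a \emph{head} in $\{\pm1\}\times[N]$, and an Ising bit. The first three registers follow the rules below, using independent randomness. A ``lock child'' is a child, in a reserved position of the hyperedge, whose lock is set by the rule; spin and head children are defined likewise. Different children created by the rules occupy different positions. To \emph{send} a message $\nu$ means to create two lock children with values $a$ and $a+\nu$, where $a$ is fresh and uniform.

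\begin{itemize}
\item \emph{Lock $x$.} Draw a uniform $a\in\dF_2^b$, and create four lock children with values $a,a,a+x,a+x$. For each $i\in[b]$, create a group of $m$ spin children, uniform subject to having product $(-1)^{x_i}$.
\item \emph{Spin $s$.} Create $k$ independent \emph{branches}. In each, create a head child with a uniform value $(g,h)$. Send $(\mathrm{start},sg)$ with probability $\alpha(h)$, and send blank otherwise.
\item \emph{Head $(g,h)$.} Create a head child $(g',h')$ and a spin child $s'$, both uniform. Send $(a,gg')$ with probability $(N/u)M_a(h,h')$ for $a\in\Sigma$. Send $(\tau,gs'\zeta)$ with probability $\beta_\tau^\zeta(h)$ for $\tau\in\Sigma'$ and $\zeta=\pm1$. Otherwise send blank.
\end{itemize}
These probabilities are well defined by the choice of $\eps$. Take $q-1=6j^2$ with $j$ large enough to provide all the positions. Every lock, spin or head that is not set by a rule is fresh and uniform. Each child receives an independent noisy copy of its parent's Ising bit, with correlation $\lambda=4/(9j)$.

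Apart from its Ising bit, any single child is uniform and independent of its parent. All the marginals of this kernel thus equal one symmetric matrix, whose eigenvalues are $1$, $\lambda$ and $0$. In particular $\dks=1/(6j^2\lambda^2)=d_*$.

Given the hypertree, the values descending from the four registers of the root form four independent families. So reconstruction holds if and only if it holds for one of the registers. The \emph{channel of a register at level $\ell$} has as output the hypertree and the values at depth at least $\ell$ that descend from this register.

A lock is determined exactly if its hyperedge is present, one copy of $a$ is determined, and one copy of $a+x$ is determined. At level $\ell$, the probability of this recursively defined event is the $\ell$-th iterate of $df$ started from $1$. For $d=d_*$, it decreases to $y_*$ by \eqref{eq:tangent}. Hence $d_c\le d_*$ for every $F$.

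\subsection{One branch under erasures}

A branch contains a line of heads, which stops at the first head without a hyperedge. Lock children and spin children are attached to this line.

\begin{lemma}\label{lem:branch}
Suppose that, in a branch of a uniform spin $s$, each attached lock is revealed with probability $y$ and each attached spin with probability $z$, independently, and that no other value is seen. Then the output is equivalent to an observed mixture of binary symmetric channels, of capacity $dy^4z\,\Gamma(dy^2)/N$.
\end{lemma}
\begin{proof}
A message can be read when both of its locks are revealed. One lock alone is independent of it. Say that the branch \emph{succeeds with word $\omega=a_1\cdots a_\ell\tau$} if its first $\ell+2$ messages exist, can be read and spell $\mathrm{start},a_1,\dots,a_\ell,\tau$, and if the spin $s'$ that enters the last of them is revealed. Success with word $\omega$ and noise $\zeta$ has probability
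\begin{equation}\label{eq:success}
y^2(dy^2)^{\ell+1}z\,N^{-\ell-1}(N/u)^\ell p_\zeta(\omega)=\frac{dy^4z}N\Big(\frac{dy^2}u\Big)^\ell p_\zeta(\omega).
\end{equation}
On this event, the product of $s'$ and the signs of these messages is $s\zeta$. The signs are uniform subject to this product, because the head signs are uniform. The remaining observations are independent of $(s,\zeta)$, since the choice of $(\tau,\zeta)$ does not involve the next head. So the channel has bias $\theta(\omega)$.

If the branch does not succeed, the readable messages tie $s$ to an initial run of head signs, and possibly to an unrevealed spin. Flipping all these signs preserves both the law and the output. The output then carries no information on $s$. Summing $\theta(\omega)^2$ against \eqref{eq:success} proves the claim.
\end{proof}

\subsection{No reconstruction below $d_*$ when $F$ is unsolvable}

Fix $d<d_*$. The coefficients $\eta$ of the lock channel and of the spin channel decrease with the level. Let $y$ and $z$ be their limits, and note that $z\le d_*$.

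Apply Lemma~\ref{lem:erasure} to the children of a lock. After the replacement by erasures, the lock is independent of the output unless both $a$ and $a+x$ are revealed, or some group of $m$ spins is entirely revealed. Therefore
\begin{equation}\label{eq:lock}
y\le d\,\big(f(y)+bz^m\big).
\end{equation}

Next consider a branch. Reveal its input outright if its line contains more than $R$ heads, an event of probability at most $d^R$. Otherwise, apply Lemma~\ref{lem:erasure} to the attached locks and spins. Let the level tend to infinity, and then $R$. By Lemma~\ref{lem:branch}, the limiting coefficient of a branch is at most
\[
t:=\frac{d_*y^4z}{N}\,\Gamma(d_*y^2)=\frac{\varphi(y)z}{kd_*}\le1 .
\]
A further application of Lemma~\ref{lem:erasure}, to the $k$ branches, gives
\[
z\le d_*\big(1-(1-t)^k\big)\le d_*(kt-t^2)\le\varphi(y)z-\frac{\varphi(y)^2z^2}{k^2}.
\]

Suppose that $z>0$. Then $\varphi(y)>1$ and $z\le k^2(\varphi(y)-1)$. Since $F$ is unsolvable, $\varphi(y_*)=1$. So \eqref{eq:phi} gives $y>y_*$ and $z\le4k^3(y-y_*)$. From \eqref{eq:tangent} and \eqref{eq:lock} we obtain
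\[
(y-y_*)^2\le y-d_*f(y)\le bz^m\le16\,b\,k^6d_*^{\,m-2}(y-y_*)^2,
\]
which contradicts \eqref{eq:m}. Hence $z=0$. Now \eqref{eq:lock} and \eqref{eq:tangent} give $y\le df(y)\le(d/d_*)y$, so $y=0$.

The head and spin children of a head are jointly independent of it. By Lemma~\ref{lem:erasure}, its limiting coefficient is therefore at most $y^2=0$. By the same lemma, the coefficient of the Ising bit is multiplied at each level by at most $d(q-1)\lambda^2<1$. No register can be reconstructed, and $d_c=d_*$.

\subsection{Reconstruction below $d_*$ when $F$ is solvable}

Let $C_\ell$ be the capacity of the spin channel at level $\ell$. Let $D_\ell$ be the parameter $D$ of the channel from one coordinate of a lock to the values descending from that coordinate. We will find $z_0>0$ and $d<d_*$ such that, for all $\ell$,
\begin{equation}\label{eq:induction}
D_\ell\ge y_*\qquad\text{and}\qquad C_\ell\ge z_0 .
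\end{equation}
This implies reconstruction at $d$. To use the automaton, we first show that locks behave almost like erasure channels.

\begin{lemma}\label{lem:decode}
Let $0<\delta<y_*$, and let $d\le d_*$ be close enough to $d_*$, depending only on $\delta$. Suppose that $D_j\ge y_*$ for all $j\le\ell$. Then there are an event $\cE$ of probability $y_*-\delta$, determined by the hypertree and independent coins, and an estimate $\hat x$ of a uniform lock $x$ from level $\ell$, such that $\dP(\cE\cap\{\hat x\ne x\})\le2b\delta$.
\end{lemma}
\begin{proof}
Write $\psi_d=df$, and denote iterates by powers. Choose $R$ with $\psi_{d_*}^R(1)\le y_*+\delta$, and then $d$ with $\psi_d^R(y_*)\ge y_*-\delta$. We may assume $\ell>0$.

Let $\cE$ be the event that the locks at depth $\min(R,\ell)$ determine $x$, using only the four lock children at each step. Then $\dP(\cE)\ge\psi_d^R(1)\ge y_*-\delta$. If $\ell\le R$, we decode exactly on $\cE$.

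If $\ell>R$, then $\dP(\cE)\le y_*+\delta$. Estimate each coordinate of $x$ using the first $R$ levels of the hypertree and the channels of those locks at depth $R$. By Lemma~\ref{lem:combine}, the resulting channel has $D\ge\psi_d^R(y_*)\ge y_*-\delta$. Its posterior mean $\vartheta$ vanishes outside $\cE$. Thus
\[
\dE\big[\mathbf 1_{\cE}\sqrt{1-\vartheta^2}\big]=\dP(\cE)-D\le2\delta .
\]
The conditional error probability is $(1-|\vartheta|)/2\le\sqrt{1-\vartheta^2}$, and we take a union bound over the $b$ coordinates. Finally, thin $\cE$ with an independent coin so that its probability is exactly $y_*-\delta$.
\end{proof}

Since $F$ is solvable, $\varphi(y_*)>1$. Choose $\ell_0$ such that the part $\varphi_0$ of $\varphi(y_*)$ contributed by words with $|\omega|\le\ell_0$ exceeds $1$. Then fix $z_0\in(0,1)$ so small that
\begin{equation}\label{eq:z0}
\frac{\varphi_0z_0}{1+\varphi_0z_0/d_*}>z_0 .
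\end{equation}
We will choose $\delta$ next and $d$ last, both independently of $\ell$. The bounds \eqref{eq:induction} are trivial for $\ell\le0$. Assume that they hold at all levels below $\ell$.

\paragraph{The spin}
In a branch, apply Lemma~\ref{lem:decode} to each attached lock, and treat it as revealed when its event $\cE$ occurs. These events are independent of each other and of the values. Degrade the channel of each attached spin by erasures, so that its capacity is exactly $z_0$.

Suppose that the decoded messages spell $\mathrm{start},a_1,\dots,a_i,\tau$, forming a word $\omega$ with $i\le\ell_0$. Let $T$ be the product of $\theta(\omega)$, the decoded signs, and the posterior mean of the last spin $s'$ given its own channel. In all other cases let $T=0$.

Define $T^\circ$ in the same way, using the true values of the revealed locks. By \eqref{eq:success}, with $y=y_*-\delta$,
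\[
\dE[sT^\circ]=\dE[(T^\circ)^2]=\frac{dy^4z_0}N\sum_{|\omega|\le\ell_0}\Big(\frac{dy^2}u\Big)^{|\omega|}p(\omega)\theta(\omega)^2 .
\]
Both statistics are bounded by $1$, and they differ with probability at most $4b(\ell_0+2)\delta$. The capacity of a branch is at least $(\dE\,sT)^2/\dE T^2$. It is therefore at least $\varphi_0z_0/(kd_*)-o(1)$ as $\delta\to0$ and $d\to d_*$, uniformly in $\ell$.

The $k$ branches are present with probability $d$. By Lemma~\ref{lem:combine}(3), $C_\ell$ is at least the left side of \eqref{eq:z0} minus $o(1)$. So $C_\ell\ge z_0$ when $\delta$ is small and $d$ is close to $d_*$.

\paragraph{The lock}
For one coordinate, the four lock children give a channel with $D\ge f(y_*)$. The group of $m$ spins gives a conditionally independent channel with $C\ge z_0^m$, hence $D\ge z_0^m/2$. By Lemma~\ref{lem:combine},
\[
D_\ell\ge d\Big(f(y_*)+\big(1-f(y_*)\big)\frac{z_0^m}2\Big).
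\]
Since $d_*f(y_*)=y_*$ and $f(y_*)<1$, the right side exceeds $y_*$ for $d$ close to $d_*$.

This proves \eqref{eq:induction} for some $d<d_*$, and completes the proof of Theorem~\ref{thm:tight}. \qed

\section{Proof of Proposition \ref{prop:main}}\label{sec:proof}

\subsection{An exact equality test}

Define the polynomials
\begin{align*}
\Delta(k,U,V)&=\big(k^2+(U+V)^2\big)\big(k^4+8UVk^2+4(U^2+V^2)^2\big),\\
P(k,U,V)&=3k^2-2U^2-2V^2 .
\end{align*}
All the coefficients of $\Delta$ are nonnegative.

\begin{lemma}\label{lem:delta}
For positive even integers $U$ and $V$, the sum
\[
S(U,V)=\sum_{k=1,3,5,\dots}\frac{P(k,U,V)}{\Delta(k,U,V)}
\]
is zero if $U\ne V$, and is strictly positive if $U=V$.
\end{lemma}
\begin{proof}
Put $m=U-V$, $A=U+V$ and $g(k)=1/(k^2+A^2)$. We have $A^2-m^2=4UV$ and $A^2+m^2=2(U^2+V^2)$. So the second factor of $\Delta$ equals
\[
(k^2+m^2+A^2)^2-4k^2m^2=\big((k+m)^2+A^2\big)\big((k-m)^2+A^2\big).
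\]
Reducing to a common denominator gives
\[
g(k+m)+g(k-m)-2g(k)=\frac{2m^2(3k^2-A^2-m^2)}{\Delta}=2m^2\,\frac P\Delta .
\]
Since $m$ is even, the left side sums to zero over all odd $k\in\dZ$. The function $P/\Delta$ is even in $k$, so $S(U,V)=0$ when $m\ne0$.

When $m=0$, we have $P/\Delta=(3k^2-A^2)/(k^2+A^2)^3=g''(k)/2$. The classical partial fraction expansion
\[
\sum_{k\in2\dZ+1}g(k+t)=\frac{\pi}{2A}\,\frac{\sinh\pi A}{\cosh\pi A+\cos\pi t}
\]
may be differentiated twice at $t=0$. This yields
\[
S(U,U)=\frac{\pi^3}{8A}\,\frac{\sinh\pi A}{(\cosh\pi A+1)^2}>0.\qedhere
\]
\end{proof}

\subsection{Realization by positive series}

A \emph{positive series} over a finite alphabet is a function on strings of the form $w\mapsto\alpha^\top M_{w_1}\cdots M_{w_j}\beta$, with nonnegative rational vectors and matrices. We use standard facts about these functions \cite{SS}. Sums and pointwise products of positive series are positive series, and their representations are obtained by direct sums and Kronecker products. The indicator of a regular language is a positive series.

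Write $2F=U-V$, where the polynomials $U$ and $V$ have even nonnegative coefficients and positive constant terms. Over the alphabet $\{c_1,\dots,c_J,1,3\}$, consider the regular language of strings
\[
w=c_1^{x_1}\cdots c_J^{x_J}\,t_1\cdots t_\ell,\qquad x\in\dN^J,\quad\ell\ge0,\quad t_i\in\{1,3\}.
\]
Associate with such a string the numbers
\[
v=\sum_{i=1}^\ell t_i2^{\ell-i},\qquad k=2^\ell+v,\qquad\rho=2^{-\ell},\qquad\nu=2^{-x_1-\dots-x_J}.
\]
For fixed $\ell$, the number $k$ takes each odd value from $2^{\ell+1}-1$ to $2^{\ell+2}-3$ exactly once. So the strings in the language correspond bijectively to the pairs $(x,k)$ with $k$ positive and odd.

The functions $x_i$, $v$, $k$, $\rho$ and $\nu$ are restrictions of positive series. For $x_i$, the letter $c_i$ acts by $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. For $v$, the digit $t$ acts by $\left(\begin{smallmatrix}1&t\\0&2\end{smallmatrix}\right)$. In both cases the other letters act by the identity. The functions $2^\ell$, $\rho$ and $\nu$ have representations of dimension one. We set $\nu=0$ outside the language.

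Evaluate $\Delta$ and $P$ at $(k,U(x),V(x))$, and put
\[
G=\nu\,(2\rho^4\Delta+P),\qquad H=\rho^6\Delta-1 .
\]
The expansion of $\Delta$ contains the terms $k^6$ and $(U^2+V^2)k^4$, and $\rho k=1+\rho v$. After this substitution, the negative terms in $G$ and $H$ cancel. So both are positive series, and so are
\[
p_+=\tfrac12\rho^6G\,(H+2),\qquad p_-=\tfrac12\rho^6GH .
\]
They satisfy $p_++p_-=\rho^{12}G\Delta$ and $p_+-p_-=\rho^6G$. Hence
\[
\frac{(p_+-p_-)^2}{p_++p_-}=\frac G\Delta=2\nu\rho^4+\nu\,\frac P\Delta .
\]

Since $1\le\rho k<4$, both $\rho^6\Delta$ and $\rho^2|P|$ are bounded by polynomials in $x$. Thus $p_++p_-$ is at most $\nu\rho^4$ times a polynomial in $x$, and it is summable over all strings. Also $\sum_w2\nu\rho^4=2^{J+1}\sum_\ell8^{-\ell}=2^{J+4}/7$. We conclude that
\begin{equation}\label{eq:capacity}
\sum_w\frac{(p_+-p_-)^2}{p_++p_-}=\frac{2^{J+4}}7+\sum_{x\in\dN^J}2^{-x_1-\dots-x_J}\,S\big(U(x),V(x)\big).
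\end{equation}
By Lemma~\ref{lem:delta}, the last sum is zero if $F$ is unsolvable, and positive if $F$ is solvable.

\subsection{Making the automaton small}

Taking a direct sum, write $p_\pm(w)=\alpha^\top M_{w_1}\cdots M_{w_j}\beta^\pm$ with the same $\alpha$ and the same matrices for both signs. Let $M$ be the sum of these matrices. Delete every state that lies on no path of positive weight from the support of $\alpha$ to the support of $\beta^++\beta^-$. This does not change $p_\pm$. Let $N$ be the number of remaining states.

For any two remaining states $h,h'$, the entry $M^j(h,h')$ is bounded by a constant times the total weight of the strings of length $j+j_0$, for a fixed $j_0$. Since $p_++p_-$ is summable, $M^j\to0$.

Given $\eps$, find by search an integer $j\ge1$ such that all entries of $M^j$ are at most $\eps$. Let $\Sigma$ be the set of strings of length $j$, and let $\Sigma'$ be the set of shorter strings, including the empty one. For $a\in\Sigma$, let $M_a$ be the corresponding matrix product. For $\tau\in\Sigma'$, let $\beta_\tau^\pm$ be the corresponding product applied to $\beta^\pm$.

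Every string is uniquely a word $a_1\cdots a_\ell\tau$. So this automaton has dimension $N$, its capacity is given by \eqref{eq:capacity}, and $\sum_aM_a=M^j$. Finally, multiply $\alpha$ by a small positive rational, and all the $\beta_\tau^\pm$ by another, to make the automaton $\eps$-small. The capacity is multiplied by the product of these two numbers. Taking for $\Theta_0$ this product times $2^{J+4}/7$ proves the proposition. \qed

\end{document}
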